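\documentclass[11pt,fleqn]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\proof}{\emph{Proof.}\ \ }
\newcommand{\qed}{~~$\Box$}
\newcommand{\rz}{{\mathbb{R}}}
\newcommand{\zz}{{\mathbb{Z}}}
\newcommand{\xc}{\operatorname{xc}}
\newcommand{\red}{\operatorname{red}}

\begin{document}
\sloppy

\title{{\bf The QAP with fixed quadratic costs:\\ linearizable, low rank, or hard}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the quadratic assignment problem (QAP) with arbitrary but fixed integer quadratic costs
and with varying linear costs. We introduce a rank that vanishes exactly on the instances that are
linearizable in the sense of Bookhold. Bounded rank gives a randomized pseudo-polynomial algorithm,
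whereas every single cost array of large rank encodes the independent set problem on all graphs of
polynomially related size. We also prove, without complexity assumptions, that polynomially bounded
quadratic costs have an exact linear formulation of quasi-polynomial size if and only if they become
linearizable after branching on polylogarithmically many indices. Both results are made explicit for
the Koopmans-Beckmann form, the feedback arc set QAP, and the traveling salesman QAP.
\end{abstract}

\section{Introduction}
The \emph{Quadratic Assignment Problem} (QAP) asks for a permutation that minimizes a quadratic
function; the books \cite{Cela,BDM} describe its theory and its well-solvable special cases.
We identify permutations of $\{1,\ldots,n\}$ with perfect matchings of the complete bipartite graph
$K_{n,n}$, and these with their incidence vectors $x$. In Lawler's form \cite{Lawler} the objective is
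\begin{equation}
\label{eq:qap}
f_Q(x)+C\cdot x, \qquad\mbox{where}\quad f_Q(x)~:=~\frac12\sum_{e,e'}q_{ee'}\,x_ex_{e'}.
\end{equation}
Here $C$ is an integer $n\times n$ matrix. The \emph{array} $Q=(q_{ee'})$ is symmetric and integral,
and $q_{ee'}=0$ whenever the edges $e$ and $e'$ have a common vertex.
The Koopmans-Beckmann objective $\sum_{i,k}a_{\pi(i)\pi(k)}b_{ik}$ for two matrices $A$ and $B$
\cite{KB} corresponds to
\begin{equation}
\label{eq:kb}
q_{(i,j),(k,l)}~=~b_{ik}a_{jl}+b_{ki}a_{lj}\qquad\mbox{for $i\ne k$ and $j\ne l$},
\end{equation}
with the diagonal products moved into $C$.

Following Bookhold \cite{Bookhold}, an array $Q$ is \emph{linearizable} if $f_Q$ agrees with a linear
function on all permutations. Kabadi \& Punnen \cite{KP,PK} showed how to recognize such arrays, and
Adams \& Waddell \cite{AW} and Hu \& Sotirov \cite{HS} related them to linear programming bounds.
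\c{C}ela, Deineko \& Woeginger \cite{CDW} determined the linearizable instances of the feedback arc
set QAP and of the traveling salesman QAP.

A linearizable array makes (\ref{eq:qap}) easy for \emph{every} matrix $C$. This robustness matters:
linear costs belong to the original model of Koopmans and Beckmann, they express forbidden
assignments, and they appear as soon as some assignments are fixed. We ask which other arrays
are easy for every $C$, and which other arrays can be linearized if additional variables and
inequalities are allowed.

\paragraph{Results of this paper.}
The answers depend on two parameters that vanish exactly on linearizable arrays. The
\emph{distance} $\tau(Q)$ counts the vertices that have to be removed to reach a linearizable array.
The \emph{rank} $\rho(Q)\le\tau(Q)$ measures how many independent ways there are for disjoint
transpositions to interact. For arrays with polynomially bounded entries and for $C$ in unary
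encoding, our results read as follows.
\begin{itemize}
\item
Problem (\ref{eq:qap}) can be solved in randomized time $n^{O(\rho+1)}$. Conversely, by varying
only $C$, \emph{every} array $Q$ encodes the independent set problem on all graphs with
$\Omega((\rho/\log^3n)^{1/8})$ vertices. Hence every sequence of arrays with $\rho\ge n^{\varepsilon}$ is
NP-hard under non-uniform reductions. If the independent set problem needs circuits of size
$2^{N^{\Omega(1)}}$ on $N$ vertices, then a sequence of arrays is solvable in randomized quasi-polynomial time exactly
when $\rho$ is polylogarithmic (Theorem~\ref{th:universal} and Corollary~\ref{co:hard}).
\item
A hereditary class of arrays with bounded entries is solvable in randomized polynomial time if
its rank is bounded, and is strongly NP-hard otherwise (Theorem~\ref{th:hereditary}).
\item
The convex hull of the points $(x,f_Q(x))$ has an extended formulation of quasi-polynomial size
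exactly when $\tau$ is polylogarithmic (Theorem~\ref{th:lp}). At this scale, no exact linear
formulation achieves more than Bookhold linearization combined with branching.
\end{itemize}
For the feedback arc set QAP and the traveling salesman QAP, both parameters are proportional to the
deletion distance from the matrix classes found in \cite{CDW}. In the presence of linear costs,
these two problems therefore have no well-solvable cases far from the linearizable ones.
We stress that our lower bounds use the freedom to choose $C$. They say nothing about the many
special cases that are well-solvable for $C=0$.

The algorithm is a reduction to nonlinear bipartite matching in the sense of Berstein \& Onn
\cite{BO}; our main contribution is the lower bounds. The closest earlier classifications that we
know of fix a structure and leave the reduction free to choose the weights. Papadimitriou \&
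Yannakakis \cite{PY} fix the shape of a spanning tree and vary the distance matrix. Chandrasekaran,
Srebro \& Harsha \cite{CSH}, Faenza, Mu\~noz \& Pokutta \cite{FMP}, and Del Pia \& Khajavirad \cite{DK}
fix an interaction graph of large treewidth and vary the coefficients on it. Similarly, lower bounds
for the QAP polytope (see \cite{AT}) concern formulations that serve all arrays at once.
In our setting no quadratic coefficient can be changed, and all unwanted interactions must be
cancelled exactly. Our tool for this is inspired by the theorem of Kane, Lovett \& Rao \cite{KLR}
on zero-sum cycles in $K_{n,n}$.

\paragraph{Organization of the paper.}
Section~\ref{sec:parameters} defines the two parameters, and Section~\ref{sec:easy} gives the algorithms.
Section~\ref{sec:splice} proves a splicing lemma for cycles, which yields the hardness results in
Section~\ref{sec:hard} and the polyhedral result in Section~\ref{sec:lp}.
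Section~\ref{sec:kb} treats the Koopmans-Beckmann form, and Section~\ref{sec:conclusion} lists open questions.

\section{The central parameters}
\label{sec:parameters}
Throughout, $n\ge4$, the entries of $Q$ have absolute value at most $W\ge1$, and $L:=\log_2(nW)$.
We write $Q(y,y')=\sum q_{ee'}y_ey'_{e'}$. The two sides of $K_{n,n}$ are called \emph{left} and
\emph{right}. Paths and cycles are simple and oriented, and \emph{disjoint} means vertex-disjoint.
We identify a path or cycle with the vector that is $+1$ on its edges traversed from left to right,
$-1$ on its other edges, and $0$ elsewhere. A \emph{swap} is a cycle of length four. By inserting
chords, every cycle can be written as a sum of swaps on its own vertices.

\begin{definition}
A \emph{witness} is a pair of disjoint swaps $z,z'$ with $Q(z,z')\ne0$.
The \emph{distance} $\tau(Q)$ is the smallest size of a vertex set that meets every witness.
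The \emph{rank} $\rho(Q)$ is the largest $r$ for which there are $2r$ pairwise disjoint swaps
$z_1,\ldots,z_r,z'_1,\ldots,z'_r$ such that the matrix $(Q(z_a,z'_b))$ is non-singular.
\end{definition}
A non-zero term of the determinant gives $r$ disjoint witnesses. Hence $\rho\le\tau\le n$, and clearly
$4\rho\le n$. The parameters can be far apart. If $n$ is even and both $A$ and $B$ consist of a principal
$\frac n2\times\frac n2$ block of ones surrounded by zeroes, then $\rho=1$ and $\tau\ge\lfloor n/4\rfloor$.

The next lemma shows that $Q$ is linearizable if and only if it has no witness. Tests by second
differences are common in work on linearization (see for instance \cite{CSPB}); we include a proof
of the version we need.

\begin{lemma}
\label{le:criterion}
Let $R$ be a symmetric bilinear form, and let $g(x)$ be the sum of $\frac12R(x,x)$ and an affine function.
Then $g$ is linear on the perfect matchings if and only if $R(z,z')=0$ for all disjoint swaps $z,z'$.
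In this case $g(x)=\mbox{const}+D\cdot x$, where every entry of $D$ is the difference of the values
of $g$ at two explicitly given perfect matchings.
\end{lemma}
\proof
If a perfect matching $x$ contains the negative edges of $z$ and $z'$, then
\[ g(x+z+z')-g(x+z)-g(x+z')+g(x)~=~R(z,z'). \]
This proves the only if part. For the if part, consider the functions on $S_n$ that are annihilated
by $(1-s)(1-t)$ for all disjoint transpositions $s,t$. They form a space that is invariant under left and right
translations, and hence is a sum of full isotypic components. By Young's rule \cite{Sagan}, tensored with
the sign character, $(1-s)(1-t)$ is non-zero on the irreducible module of shape $\mu$ whenever the
conjugate of $\mu$ dominates $(2,2,1^{n-4})$, that is, whenever $\mu_1\le n-2$. Only the
components $(n)$ and $(n-1,1)$ remain, and these are spanned by the coordinates $x_e$.

Finally, adding constants to the rows and columns of $D$ changes $D\cdot x$ by a constant. So we may
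assume that the first row and column vanish. Then $d_{ij}=g(x+z)-g(x)$ for a swap $z$ on the left
vertices $1,i$ and the right vertices $1,j$.
\qed

\begin{lemma}
\label{le:structure}
In polynomial time one can find a number $r\le\rho(Q)$, a set $X$ of $4r$ left and $4r$ right vertices,
a non-singular integer $r\times r$ matrix $M$ with entries bounded by $16W$, and linear maps
$\lambda,\lambda'$ into $\rz^r$ with integer coefficients bounded by $4W$, such that
\begin{equation}
\label{eq:schur}
Q(y,y')~=~\lambda'(y)^TM^{-1}\lambda(y')\qquad\mbox{for all disjoint cycles $y,y'$ avoiding $X$.}
\end{equation}
\end{lemma}
\proof
Greedily add pairs $z_a,z'_a$ of swaps, as long as all swaps stay disjoint and $M=(Q(z_a,z'_b))$ stays
non-singular. Let $X$ be the final vertex set, and put $\lambda(y)_a=Q(z_a,y)$ and
$\lambda'(y)_b=Q(y,z'_b)$. For disjoint swaps $y,y'$ avoiding $X$ the extended matrix is singular.
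Its Schur complement therefore vanishes, which is (\ref{eq:schur}). Bilinearity extends this to cycles.
\qed

\bigskip
At most $8r$ disjoint swaps meet $X$, so (\ref{eq:schur}) also gives $\rho(Q)\le9r$. Thus the rank can be
approximated within a constant factor. We write $\Lambda=(\lambda,\lambda')$. By symmetrizing
(\ref{eq:schur}), we get a symmetric bilinear form $\beta$ on $\rz^{2r}$ with
\begin{equation}
\label{eq:beta}
Q(y,y')~=~\beta(\Lambda y,\Lambda y')\qquad\mbox{for all disjoint cycles $y,y'$ avoiding $X$.}
\end{equation}

\section{The well-solvable cases}
\label{sec:easy}
A \emph{branch} for a vertex set $X$ is a matching that covers $X$ and all of whose edges meet $X$.
There are at most $n^{|X|}$ branches, and every perfect matching contains exactly one. Fixing a
branch leaves a smaller QAP on vertices outside $X$, with the same quadratic costs and with modified
linear costs.

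\begin{proposition}
\label{pr:BO}
(Berstein \& Onn \cite{BO}; see also Mulmuley, Vazirani \& Vazirani \cite{MVV})~
Given integer edge weights $w$ and a function $\varphi$ whose values can be compared by an oracle,
a randomized algorithm finds a perfect matching $x$ minimizing $\varphi(w\cdot x)$ in time polynomial
in $n$ and $\max|w_e|$.
\qed
\end{proposition}

\begin{theorem}
\label{th:easy}
Let $U\ge1$ bound the absolute values of the entries of $C$. Problem (\ref{eq:qap}) can be solved
deterministically with $n^{\tau(Q)+O(1)}$ arithmetic operations, and by a randomized algorithm in time
$(nW)^{O(\rho(Q)+1)}U^{O(1)}$.
\end{theorem}
\proof
A smallest set that meets all witnesses is found by a search tree with $8^{\tau}$ leaves. By
Lemma~\ref{le:criterion}, each of its branches leaves a linear assignment problem or a problem of size at
most three. This proves the first claim.

For the second claim, branch on the set $X$ from Lemma~\ref{le:structure}. By (\ref{eq:beta}) and
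Lemma~\ref{le:criterion}, the function
\[ g(x)~=~2\det M\cdot\Bigl(f_Q(x)+C\cdot x-\tfrac12\beta(\Lambda x,\Lambda x)\Bigr) \]
has the form $\mbox{const}+D\cdot x$ on every branch that leaves a problem of size at least four.
The values of $g$, and hence the entries of $D$, are integers of absolute value $(nW)^{O(r+1)}U$.
The objective is determined by the $2r+1$ integers in $\Lambda x$ and $D\cdot x$. Use these as the digits of
a single linear form $w\cdot x$ in a mixed radix system. Then $\max|w_e|\le(nW)^{O(r+1)}U$, and
Proposition~\ref{pr:BO} applies. Independent repetitions make the total error probability small.
\qed

\bigskip
A deterministic polynomial algorithm for bipartite exact matching, as announced by Du \cite{Du}, would
remove the randomness from this theorem.

\section{Splicing of cycles}
\label{sec:splice}
By the pigeonhole principle, unwanted interactions can be cancelled in signed sums of disjoint cycles.
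However, linear costs cannot force several disjoint cycles to switch together. We therefore have to
turn each signed sum into a single cycle without changing any interaction. In this section we
achieve this by routing all cycles at random through a common region.

Fix distinct left vertices $p_1,\ldots,p_{2h}$, called \emph{ports}, and an odd number $\ell$.
A \emph{tube} consists of further left vertices $\bar p_1,\ldots,\bar p_{2h}$, right vertices
$o_1,\ldots,o_h$, and layers $V_1,\ldots,V_\ell$ of $2h+1$ vertices each. Odd layers lie on the right side
and even layers on the left side. All these vertices are distinct, and there are at most $6h\ell$ of them.

A \emph{routing} $\omega$ is a sequence of injections $\omega_i:\{1,\ldots,2h\}\to V_i$.
Its $k$th \emph{strand} is the path $p_k,\omega_1(k),\ldots,\omega_\ell(k),\bar p_k$. Its $a$th
\emph{hairpin} joins the ports $p_{2a-1}$ and $p_{2a}$; it consists of the strands $2a-1$ and $2a$ and the
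path $\bar p_{2a-1},o_a,\bar p_{2a}$. In whichever direction a hairpin is traversed, one of its two
strands is traversed \emph{forward}, that is, away from its port.

A \emph{template} is a path or cycle that is specified as a sequence of hairpins (at least one) and of
fixed edges that avoid the tube. Every routing turns a template into an actual path or cycle.
A family of paths and cycles is \emph{internally disjoint} if its only common vertices are common ends
of paths. A \emph{plan} is an internally disjoint family of templates, partitioned into non-empty groups
that contain at most one path each. Let $y_v(\omega)$ be the sum of the vectors in group $v$, and let
$y(\omega)$ be the tuple of these sums.

\begin{lemma}
\label{le:splice}
Consider a plan, and a map $\Phi$ from tuples $(y_v)$ of integer vectors to $\zz^d$ that is affine in each
$y_v$ separately. Suppose that for some $g\in\zz^d$ and a uniformly random routing
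\[ \Pr[\Phi(y(\omega))=g]~>~2h\,(3/4)^{\ell}. \]
Then there is an internally disjoint family $y^*=(y^*_v)$ on the vertices of the plan and the tube with
$\Phi(y^*)=g$. If group $v$ contains only cycles, then $y^*_v$ is a single cycle. Otherwise $y^*_v$ is a
single path with the same first and last vertex as the path in the group.
\end{lemma}
\proof
Select one forward strand in every template. For a permutation $\sigma$ of the selected strands that
preserves the groups, let $y(\omega,\sigma)$ result from redirecting the last edge of each selected strand
$k$ to $\bar p_{\sigma(k)}$. If $\sigma$ is cyclic on every group, then each group becomes a single cycle or
path as required. Such a $\sigma$ is reached from the identity in fewer than $h$ steps, each of which
exchanges the targets of two strands $k,k'$ in one group. It suffices to show that one step changes the
probability of the event $\Phi=g$ by at most $2(3/4)^\ell$.

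Condition on the routes of all strands other than $k$ and $k'$. Three vertices remain free in each layer, and
the two strands have $6^\ell$ equally likely routings. Only one $y_v$ depends on them. Hence
$\Phi=g_0+\varphi(S+S')$, where $S$ and $S'$ are the two strands and $\varphi$ is an integral linear map.
Both $g_0$ and $\varphi$ are the same before and after the exchange.

Fix $\theta\in\rz^d$, and give a forward edge with signed unit vector $e$ the weight
$\exp(i\,\theta\cdot\varphi(e))$. Let $T_0,\ldots,T_\ell$ be the matrices of these weights from the two ports to the
free vertices of $V_1$, between the free vertices of consecutive layers, and from the free vertices of $V_\ell$ to
the two targets. Their formats are $2\times3$, $3\times3$, and $3\times2$. By the Cauchy-Binet formula,
$\det(T_0\cdots T_\ell)$ is the total weight of the pairs of disjoint strands with the old targets, minus the total
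weight of those with the exchanged targets; this is Lindstr\"om's lemma \cite{Lindstrom}.

The second exterior power of a matrix $T$ has as its operator norm the product of the two largest singular
values of $T$. This product is at most $\frac12\sum|t_{ij}|^2$. Therefore
\[ |\det(T_0\cdots T_\ell)|~\le~3\cdot(9/2)^{\ell-1}\cdot3~=~2\,(3/4)^\ell\cdot6^\ell. \]
So the conditional characteristic functions of $\Phi$ before and after the exchange differ by at most
$2(3/4)^\ell$ at every $\theta$. By Fourier inversion, the same bound holds for the conditional probabilities of
$\Phi=g$. Averaging over the other strands completes the proof.
\qed

\bigskip
The idea of controlling connectivity through exterior powers goes back to Kane, Lovett \& Rao \cite{KLR},
where it appears as an estimate of hook characters. For our purposes it is essential that the error in
Lemma~\ref{le:splice} is exponentially small, as this allows us to choose the plan after seeing the routing.

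We will use the following templates. Let $z$ be the swap $i,j,i',j'$ with left vertices $i,i'$, and make $i,i'$ the
ports of a hairpin. The \emph{loop} $Z^0$ consists of the path $i,j,i'$ followed by the hairpin back to $i$.
The loop $Z^1$ uses $j'$ instead of $j$. Then $Z^0-Z^1=z$. For two disjoint swaps and for every routing we get
\begin{equation}
\label{eq:loops}
Q(z,z')~=~\sum_{s,s'\in\{0,1\}}(-1)^{s+s'}\,Q(Z^s,Z'^{\,s'}).
\end{equation}

\section{The hard cases}
\label{sec:hard}
Let $G$ be a simple graph without isolated vertices. A \emph{model} of $G$ in $Q$ is a family of disjoint cycles
$y_v$ with $v\in V(G)$, such that for $u\ne v$ the value $Q(y_u,y_v)$ is positive if $uv$ is an edge of $G$ and
zero otherwise. We denote the independence number by $\alpha$.

\begin{lemma}
\label{le:model}
Given a model of $G$ in $Q$ and a set $S\subseteq V(G)$, one can compute in polynomial time a number $\gamma$ and a
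matrix $C$ with entries of absolute value $(nW)^{O(1)}$, such that the minimum of (\ref{eq:qap}) is $\gamma-\alpha(G[S])$.
\end{lemma}
\proof
Extend the negative edges of the cycles to a perfect matching $x^0$. The perfect matchings that use only edges of
$x^0$ and of the cycles are $x(\xi)=x^0+\sum_v\xi_vy_v$ with $\xi_v\in\{0,1\}$. They satisfy
\begin{equation}
\label{eq:cube}
f_Q(x(\xi))~=~f_Q(x^0)+\sum_vd_v\xi_v+\sum_{uv\in E(G)}Q(y_u,y_v)\,\xi_u\xi_v,
\end{equation}
where $d_v=f_Q(x^0+y_v)-f_Q(x^0)$. Exclude all other edges by a large cost. Give one positive edge of $y_v$ the
cost $-d_v-1$ if $v\in S$, and $-d_v$ otherwise. All remaining costs are zero.
Since $Q(y_u,y_v)\ge1$ on the edges of $G$, some optimal $\xi$ describes an independent subset of $S$.
The claim follows with $\gamma=f_Q(x^0)$.
\qed

\begin{lemma}
\label{le:orthogonal}
Let $m\ge1$ and $K=\lceil2m\log_2(9n^2W)\rceil$. Let $Z_1,\ldots,Z_r,Z'_1,\ldots,Z'_r$ be disjoint cycles such that
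the matrix $(Q(Z_a,Z'_b))$ has rank greater than $2mK$. Then there are signed sums $w_1,\ldots,w_m$ of cycles $Z_a$
and signed sums $w'_1,\ldots,w'_m$ of cycles $Z'_b$, with no cycle used twice, such that $Q(w_e,w'_e)>0$ for all $e$
and $Q$ vanishes on every other pair of distinct vectors among these $2m$.
\end{lemma}
\proof
We construct the pairs $w_e,w'_e$ one after another, with at most $K$ cycles in each sum. Call a vector in
$\{0,\pm1\}^r$ \emph{admissible} if it selects at most $K$ cycles $Z_a$, all of them unused, and their signed sum is
$Q$-orthogonal to all sums constructed so far. Let $Y\subseteq\rz^r$ be the span of the admissible vectors, and define
$Y'$ likewise for the cycles $Z'_b$.

A signed sum of disjoint cycles has at most $2n$ non-zero entries, so $|Q|\le4n^2W$ on any two such sums.
Take any $K$ unused cycles $Z_a$. Since $2^K>(8n^2W+1)^{2m}$, two of their subset sums have the same products with all
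earlier sums. The difference is a non-zero admissible vector. Thus any $K$ unit vectors of unused cycles are
dependent modulo $Y$. As at most $(m-1)K$ cycles $Z_a$ have been used, $Y$ has codimension at most $mK$. The same
holds for $Y'$. By the rank assumption the bilinear form does not vanish on $Y\times Y'$, and so it is non-zero on
some pair of admissible vectors. After a change of sign if necessary, this is the next pair.
\qed

\begin{theorem}
\label{th:universal}
There is an absolute constant $c_0$ such that every array $Q$ with $\rho(Q)\ge c_0m^4L^3$ contains a model of
every graph $G$ with $m$ edges and without isolated vertices.
\end{theorem}
\proof
Take $K$ from Lemma~\ref{le:orthogonal}, and let $r=8mK+1=O(m^2L)$. For large $c_0$ we have $r\le\rho(Q)$. Hence there
are $2r$ disjoint swaps for which $(Q(z_a,z'_b))$ is non-singular. Attach loops to them in a tube with $h=2r$
hairpins; the length $\ell$ is chosen below.

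Consider any routing. By (\ref{eq:loops}), for some $s,s'\in\{0,1\}$ the matrix $(Q(Z_a^s,Z_b'^{\,s'}))$ has rank at least
$r/4>2mK$. Apply Lemma~\ref{le:orthogonal} to these loops. For the $e$th edge of $G$, give the loops of $w_e$ to one
end and the loops of $w'_e$ to the other end, oriented according to their signs. This is a plan with one group for each
vertex of $G$. Put
\[ \Phi(y)~=~\bigl(Q(y_u,y_v)\bigr)_{u<v}. \]
This map is affine in each $y_v$. Its value $g$ at the group sums is positive on the edges of $G$ and zero elsewhere.

The plan and $g$ depend on the routing. However, as $G$ has at most $2m$ vertices and $m\le n$, the number of possible
pairs of a plan and such a value is at most
\[ J~=~4\,(4m+1)^{2r}\,(4n^2W)^m~=~2^{O(rL)}. \]
This bound does not depend on $\ell$. One fixed plan thus attains one fixed value $g$ of the required form with
probability at least $1/J$. Choose an odd $\ell=O(rL)$ with $2h(3/4)^\ell<1/J$. Then Lemma~\ref{le:splice} yields a
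model of $G$. The construction needs $O(r^2L)=O(m^4L^3)$ vertices, and for large $c_0$ these are available because
$n\ge4\rho(Q)$.
\qed

\begin{corollary}
\label{co:hard}
Let $(Q_n)$ be any sequence of arrays, where $Q_n$ has size $n$ and entries bounded by a polynomial in $n$.
Consider problem (\ref{eq:qap}) for these arrays, with $C$ in unary encoding.
\begin{itemize}
\itemsep=0ex
\item[(i)] If $\rho(Q_n)\ge n^\varepsilon$ for some $\varepsilon>0$ and all large $n$, then the problem is NP-hard under
non-uniform reductions. In particular, it has no randomized polynomial time algorithm unless
$\mbox{NP}\subseteq\mbox{P/poly}$.
\item[(ii)] Assume that for some $\delta>0$ and all large $N$, computing $\alpha$ on $N$-vertex graphs requires circuits of size
$2^{N^\delta}$. Then the problem is solvable in randomized time $2^{(\log n)^{O(1)}}$ if and only if $\rho(Q_n)\le(\log n)^{O(1)}$.
\end{itemize}
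\end{corollary}
\proof
Let $G_N$ arise from $K_N$ by subdividing every edge twice; it has fewer than $2N^2$ edges. For every $N$-vertex graph $G$,
the corresponding subdivision of $G$ is an induced subgraph of $G_N$ with independence number $\alpha(G)+|E(G)|$
(Poljak \cite{Poljak}). If $\rho(Q_n)\ge16c_0N^8L^3$, then $Q_n$ contains a model of $G_N$. With $Q_n$ and this model as
advice, Lemma~\ref{le:model} reduces the computation of $\alpha$ on all $N$-vertex graphs to our problem in time $n^{O(1)}$.

In (i) we can choose $n$ polynomial in $N$. In (ii) the if part follows from Theorem~\ref{th:easy}. If $\rho(Q_n)$ is not
polylogarithmic, then for every $k$ there are infinitely many $n$ for which we can take $N=\lceil(\log n)^k\rceil$. A randomized
quasi-polynomial algorithm yields circuits of size $2^{(\log n)^{O(1)}}$, with an exponent independent of $k$. For large $k$ this
contradicts the assumption.
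\qed

\bigskip
A class of arrays is \emph{hereditary} if it is closed under restriction to equally many left and right vertices, and under
renumbering each side. For such classes Ramsey's theorem supplies explicit models, and the advice becomes unnecessary.

\begin{theorem}
\label{th:hereditary}
Consider problem (\ref{eq:qap}) with $C$ in unary encoding, for a hereditary class of arrays whose entries are bounded by
a constant. If $\rho$ is bounded on the class, then the problem is solvable in randomized polynomial time. Otherwise it is NP-hard.
\end{theorem}
\proof
The first statement follows from Theorem~\ref{th:easy}, so let $\rho$ be unbounded. We start with a standard extraction
(compare \cite{DOOV}). A large non-singular matrix $(Q(z_a,z'_b))$ has distinct rows and entries from a fixed finite set.
Record a column that is not constant, keep the rows that carry its most frequent entry, record one other row, and repeat on the kept
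rows. After renumbering, we obtain arbitrarily long sequences of \emph{blocks} $(z_k,z'_k)$ with
$Q(z_k,z'_k)\ne Q(z_l,z'_k)$ for all $l>k$.

Color each set of four blocks by the restriction of $Q$ to it. By Ramsey's theorem, one fixed color has arbitrarily long monochromatic
subsequences. Drop the last three blocks of such a subsequence. Then each entry $q_{ee'}$ depends only on the positions of the four end
vertices inside their blocks and on the relative order of these blocks. The class thus contains such a homogeneous array with any
number of blocks, and this array can be written down in polynomial time. By Lemma~\ref{le:model}, it remains to construct a model of a
given graph $G$ in it.

We take $y_v=P^0_v-P^1_v$ for two paths with common ends. For each edge $uv$ reserve three consecutive blocks $k-1,k,k+1$.
The paths $P^0_u$ and $P^1_u$ receive a \emph{piece} in $z_k$ and $z_{k+1}$, respectively. The paths $P^0_v$ and $P^1_v$ receive a piece in $z'_k$
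and $z'_{k-1}$. A piece in a swap $i,j,i',j'$ is one of the paths $i,j,i'$ and $i,j',i'$; the two pieces of $u$ make the same choice, and so do
the two pieces of $v$. Consecutive pieces of $P^0_v$ and of $P^1_v$ are joined through the first right vertices of two further consecutive
blocks, one for each path. Each common end of the two paths is the first right vertex of yet another block. No block is reserved twice.

If $u$ and $v$ are not adjacent, then by homogeneity $Q(P^s_u,P^{s'}_v)$ does not depend on $s,s'$, and $Q(y_u,y_v)=0$. If they are adjacent,
then it takes one value $F$ when the two pieces for $uv$ lie in the same block, and one value $F'$ in the other three cases. Hence
$Q(y_u,y_v)=F-F'$. Only edges that meet these pieces contribute to $F-F'$, so that the choices for other edges of $G$ do not affect it.
The alternating sum of $F-F'$ over the four choices for $uv$ equals $Q(z_k,z'_k)-Q(z_{k+1},z'_k)\ne0$. Thus some choice gives $F\ne F'$.
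Exchanging the two pieces of $u$ between $P^0_u$ and $P^1_u$ negates $Q(y_u,y_v)$ and changes no other interaction. So all interactions along
edges of $G$ can be made positive.
\qed

\section{Linear formulations of the QAP}
\label{sec:lp}
The \emph{extension complexity} $\xc(P)$ of a polytope $P$ is the smallest number of facets of a polytope that projects onto $P$.
It does not increase when passing to faces or affine images. We consider
\[ P(Q)~=~\operatorname{conv}\{(x,f_Q(x)):\mbox{$x$ is a perfect matching}\}. \]
An extended formulation of $P(Q)$ is a linear program that solves both the minimization and the maximization of (\ref{eq:qap}) for every $C$.
A Bookhold linearization gives such a formulation with $n^2$ inequalities. We will use two known lower bounds.

\begin{proposition}
\label{pr:Rothvoss}
(Rothvoss \cite{Rothvoss})~
The matching polytope of $K_N$ has extension complexity $2^{\Omega(N)}$.
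\qed
\end{proposition}

\begin{proposition}
\label{pr:JSY}
(Jia, Svensson \& Yuan \cite{JSY})~
Let $\Gamma_N$ arise from $K_{N,N}$ by replacing every edge by a red and a blue copy. For some $k_0=k_0(N)$, the convex hull of the perfect
matchings of $\Gamma_N$ with exactly $k_0$ red edges has extension complexity $2^{\Omega(N)}$.
\qed
\end{proposition}

For a vector $\chi$ on the edges of $\Gamma_N$, let $\red(\chi)$ be the sum of its entries on red edges. A \emph{subdivision} of $\Gamma_N$ in
$K_{n,n}$ places the two sides of $\Gamma_N$ on the left and on the right, and replaces the edges $e$ by internally disjoint paths $P_e$ that
run from left to right.

\begin{lemma}
\label{le:subdivision}
There is an absolute constant $c_1$ with the following property. Let $r,X,\Lambda,\beta$ be as in Lemma~\ref{le:structure} and
(\ref{eq:beta}), and suppose $\tau(Q)\ge(N(r+1)L)^{c_1}$. Then there are a subdivision of $\Gamma_N$ that avoids $X$ and a vector
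$g\in\zz^{2r}$ with $\beta(g,g)\ne0$, such that every cycle $\chi$ of $\Gamma_N$ satisfies
\begin{equation}
\label{eq:red}
\Lambda\Bigl(\sum_e\chi_eP_e\Bigr)~=~\red(\chi)\,g.
\end{equation}
\end{lemma}
\proof
Let $m=2N^2$. Fix a spanning tree of $\Gamma_N$. For each non-tree edge $e$, let $\chi^e$ be its fundamental cycle, oriented so that $e$ has
coefficient $+1$. By linearity it suffices to establish (\ref{eq:red}) for these cycles. Put
\[ K=\lceil2r\log_2(17nW)\rceil,\qquad b=m(2m+1),\qquad t=4bK+1. \]
On a sum of disjoint cycles every coordinate of $\Lambda$ has absolute value at most $8nW$. So $\Lambda$ takes at most $2^K$ values on such sums.

For large $c_1$ we have $\tau(Q)\ge8r+8t$, and we can greedily find $t$ disjoint witnesses that avoid $X$. We extend them to $t$ disjoint
\emph{units}, using a common tube and only vertices outside $X$. A unit consists of the loops of one witness and of one subdivision of
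$\Gamma_N$ on separate vertices. Each path $P_e$ of this subdivision is a template: it runs from its left end through a new right vertex to a
port, then through its own hairpin, and then to its right end. The tube has $h=t(m+2)$ hairpins.

Consider any routing. By (\ref{eq:loops}) there are $s,s'$ such that more than $bK$ units are \emph{good}, in the sense that their loops satisfy
$Q(Z^s,Z'^{\,s'})\ne0$. By the \emph{cycles of a unit} we mean its two loops $Z^s,Z'^{\,s'}$ and its subdivided fundamental cycles.
Choose sets $D_1,\ldots,D_b$ one after another. Here $D_j$ is an inclusion-maximal set of cycles from distinct and so far unused units, such that
the subset sums of $D_j$ have distinct images under $\Lambda$. Then $|D_j|\le K$, and some good unit remains unused. Fix this unit.
By maximality, for each of its cycles $y$ and each $j$ there is a signed sum of cycles in $D_j$ with image $\Lambda y$.

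By (\ref{eq:beta}), the loops $Z,Z'$ of this unit satisfy $\beta(\Lambda Z,\Lambda Z')\ne0$. Hence one of $\Lambda Z$, $\Lambda Z'$ and
$\Lambda Z+\Lambda Z'$ is a vector $g$ with $\beta(g,g)\ne0$. For a non-tree edge $e$, the error
\[ \red(\chi^e)\,g-\Lambda\Bigl(\sum_{e'}\chi^e_{e'}P_{e'}\Bigr) \]
is a sum of at most $2m+1$ terms $\pm\Lambda y$, where $y$ is a cycle of the unit. Represent all these terms, over all $e$, by different sets $D_j$.
Put the oriented cycles that represent the error of $e$ into one group with $P_e$. The path of each tree edge forms a group of its own.
This is a plan. Since $e$ is the only non-tree edge of $\chi^e$, the group sums satisfy (\ref{eq:red}) in place of the paths.

Over all routings, the number of possible pairs of a plan and a vector $g$ is at most
$J=4t\,(2m(m+2)+1)^t\,2^K$. Choose an odd $\ell=O(t\log m)$ with $2h(3/4)^\ell<1/J$. Apply Lemma~\ref{le:splice} to a most frequent pair,
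where $\Phi$ lists the left hand sides of (\ref{eq:red}) for the fundamental cycles. This yields the subdivision. The number of vertices used is
polynomial in $N$, $r$ and $L$. For large $c_1$ they are available, as $n\ge\tau(Q)$ and $L\ge2$.
\qed

\begin{theorem}
\label{th:lp}
Every array satisfies $\xc(P(Q))\le n^{\tau(Q)+O(1)}$. Conversely, there is an absolute constant $c$ such that for every $k\ge1$
\[ \tau(Q)\ge(kL)^c\qquad\mbox{implies}\qquad\xc(P(Q))\ge2^k. \]
In particular, for arrays with polynomially bounded entries, $\xc(P(Q))$ is quasi-polynomial if and only if $\tau(Q)$ is polylogarithmic.
\end{theorem}
\proof
Branch on a smallest set that meets all witnesses. By Lemma~\ref{le:criterion}, each branch contributes an affine image of an assignment polytope
or at most six points. The upper bound follows from the formulation of Balas \cite{Balas} for the convex hull of a union of polytopes.

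For the lower bound choose $N=O(k)$ with $N\ge4$, such that both polytopes in Propositions~\ref{pr:Rothvoss} and~\ref{pr:JSY} have extension
complexity at least $2^k$. First assume $\rho(Q)\ge c_0N^{12}L^3$. Then $Q$ contains a model of the line graph of $K_N$. The matchings $x(\xi)$ from
Lemma~\ref{le:model} span a face of $P(Q)$. On this face the last coordinate is at least the affine part of (\ref{eq:cube}), and the vertices with
equality are the independent sets. Hence a face of $P(Q)$ projects onto the matching polytope of $K_N$.

Now assume $\rho(Q)<c_0N^{12}L^3$. For large $c$, Lemma~\ref{le:subdivision} applies. Let $x^0$ consist of the negative edges of the paths $P_e$ and
of a perfect matching of the vertices outside the subdivision. The perfect matchings that use only edges of $x^0$ and of the subdivision are
$x(\chi)=x^0+\sum_e\chi_eP_e$, where $\chi$ is a perfect matching of $\Gamma_N$. They span a face of $P(Q)$.

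Apply Lemma~\ref{le:criterion} on the vertex set of the subdivision. By (\ref{eq:beta}), the function $f_Q(x)-\frac12\beta(\Lambda x,\Lambda x)$ is affine on
the matchings $x(\chi)$. Two perfect matchings of $\Gamma_N$ differ by a sum of cycles, so that (\ref{eq:red}) gives
$\Lambda x(\chi)=\mbox{const}+\red(\chi)g$. Consequently there is an affine function $a$ with
\[ f_Q(x(\chi))~=~a(\chi)+\tfrac12\beta(g,g)\,(\red(\chi)-k_0)^2. \]
The last term never changes sign, and it vanishes exactly for $\red(\chi)=k_0$. Hence a face of $P(Q)$ projects onto the polytope in
Proposition~\ref{pr:JSY}.
\qed

\section{The Koopmans-Beckmann form}
\label{sec:kb}
In this section $Q$ is the array (\ref{eq:kb}) of two integer matrices $A$ and $B$. We express our parameters through the matrices themselves.
A \emph{pair} is a difference $e_i-e_j$ of two distinct unit vectors. For a matrix $A$, consider all matrices $(v_a^TAv'_b)$ formed from $2r$ pairs
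$v_1,\ldots,v_r,v'_1,\ldots,v'_r$ with disjoint supports. Let $\nu(A)$ be the largest $r$ for which such a matrix has no zero on its diagonal, and let
$\rho(A)$ be the largest $r$ for which one is non-singular. We write $A^\pm=\frac12(A\pm A^T)$.

The swaps are the matrices $uv^T$ with pairs $u$ and $v$. For two disjoint swaps, (\ref{eq:kb}) yields
\begin{eqnarray}
Q(uv^T,u'v'^T)&=&(u^TBu')(v^TAv')+(u'^TBu)(v'^TAv)\nonumber\\
&=&2(u^TB^+u')(v^TA^+v')+2(u^TB^-u')(v^TA^-v').\label{eq:product}
\end{eqnarray}

\begin{theorem}
\label{th:kb}
Let $\kappa$ be the largest of the four numbers $\min\{\rho(A^\pm),\nu(B^\pm)\}$ and $\min\{\nu(A^\pm),\rho(B^\pm)\}$, with equal signs inside each minimum.
Then $\kappa/6\le\rho(Q)\le2\kappa^2$.
\end{theorem}
\proof
By (\ref{eq:product}), the matrix in the definition of $\rho(Q)$ is a sum of two entrywise products, one for each sign. The rank of such a product is at
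most $\rho(A^\pm)\rho(B^\pm)$. It is also at most $\min\{\nu(A^\pm),\nu(B^\pm)\}$, since a non-zero determinant has a non-zero term. If this minimum exceeds
$\kappa$, then $\rho(A^\pm)$ and $\rho(B^\pm)$ are at most $\kappa$. In either case the rank is at most $\kappa^2$.

For the lower bound take $r$ and $X$ from Lemma~\ref{le:structure}, fix a sign, and suppose $\nu(B^\pm)>4r$. Then there are disjoint pairs $u,u'$ that avoid
$X$ and satisfy $u^TB^\pm u'\ne0$. Take pairs $v_a,v'_b$ that attain $\rho(A^\pm)$, and discard the at most $4r$ pairs that meet $X$. For the remaining ones
\[ Q(uv_a^T,u'v_b'^T)\pm Q(u'v_a^T,uv_b'^T)~=~4\,(u^TB^\pm u')(v_a^TA^\pm v'_b). \]
By (\ref{eq:schur}), each term on the left forms a matrix of rank at most $r$. Hence $\rho(A^\pm)\le6r$. In every case we thus have
$\min\{\rho(A^\pm),\nu(B^\pm)\}\le6r$. Exchanging $A$ and $B$ gives $\kappa\le6r\le6\rho(Q)$.
\qed

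\bigskip
So the rank is bounded if and only if the following holds both for the symmetric parts and for the skew-symmetric parts: one of the two matrices has
bounded $\nu$, or both have bounded $\rho$.

In the \emph{feedback arc set QAP} we have $b_{ij}=1$ for $i>j$, and in the \emph{traveling salesman QAP} we have $b_{ij}=1$ for $j\equiv i+1\pmod n$.
All other entries of $B$ are zero. Matrix $A$ is a \emph{balanced 3-cycle matrix} if $a^-_{ij}+a^-_{jk}+a^-_{ki}=0$ for all $i,j,k$. It is a
\emph{weak sum matrix} if there are numbers $s_i,t_j$ with $a_{ij}=s_i+t_j$ for all $i\ne j$.

\begin{proposition}
\label{pr:CDW}
(\c{C}ela, Deineko \& Woeginger \cite{CDW})~
The matrices $A$ with a linearizable feedback arc set QAP are the balanced 3-cycle matrices. The matrices $A$ with a linearizable traveling salesman QAP
are the weak sum matrices.
\qed
\end{proposition}

\begin{theorem}
\label{th:fas-tsp}
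For either of these two problems, let $d$ be the smallest number of indices whose removal from $A$ leaves a principal submatrix in the corresponding class
of Proposition~\ref{pr:CDW}. Then $\lfloor d/5\rfloor\le\rho(Q)\le\tau(Q)\le d$.
\end{theorem}
\proof
Put $A^*=A^-$ for the feedback arc set QAP, where $u^TB^+u'=0$ for all disjoint pairs. Put $A^*=A$ for the traveling salesman QAP. On a principal submatrix
in the respective class, $v^TA^*v'=0$ holds for all disjoint pairs. With (\ref{eq:product}) this gives $\tau(Q)\le d$.

Take pairs $v_a,v'_a$ that attain $\nu=\nu(A^*)$, and remove their $4\nu$ indices. On the rest, $v^TA^*v'=0$ for all disjoint pairs. If at least four indices
remain, then the remaining submatrix lies in the class, by Lemma~\ref{le:criterion} and Proposition~\ref{pr:CDW}. Matrices of order at most two lie in both
classes. Therefore $d\le4\nu+1$, and so $r:=\lfloor d/5\rfloor\le\nu$.

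Choose $r$ disjoint intervals of five consecutive indices of $B$, and number the indices inside the $a$th interval as $1,\ldots,5$. Let $u_a=e_1-e_3$ and
$u'_a=e_2-e_4$ for the feedback arc set QAP. Let $u_a=e_1-e_2$ and $u'_a=e_3-e_4$ for the traveling salesman QAP. By (\ref{eq:product}) the matrix
$(Q(u_av_a^T,u'_bv_b'^T))$ is diagonal, with the non-zero entries $-2v_a^TA^-v'_a$ and $-v_a^TAv'_a$, respectively. Hence $\rho(Q)\ge r$.
\qed

\bigskip
With linear costs, both problems can thus be solved deterministically with $n^{d+O(1)}$ operations. Every sequence of polynomially bounded matrices
with $d\ge n^\varepsilon$ is hard in the sense of Corollary~\ref{co:hard}(i), whatever other structure it has.

\section{Conclusion}
\label{sec:conclusion}
When the quadratic costs of a QAP are fixed and the linear costs vary, two measures of non-linearizability determine the complexity up to quasi-polynomial
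factors. The rank governs the running time, and the distance governs the size of exact linear formulations.

Several questions remain. The models in Theorem~\ref{th:universal} come from the pigeonhole principle, and we do not know whether they can be found in
polynomial time; this would make Corollary~\ref{co:hard}(i) uniform. We have not optimized the exponents, and we do not know whether the dependence on $W$
in Theorem~\ref{th:lp} is needed. That theorem concerns formulations that serve minimization and maximization together, and it would be interesting to
classify the arrays with a small formulation for minimization alone. Finally, Lemma~\ref{le:splice} holds for multi-affine maps of every degree, which
suggests looking for similar classifications of cubic and biquadratic assignment problems.

\end{document}
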